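# Error Bound and Isocost Do Not Prevent Exponential Oracle Complexity of Approaching D-stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study difference-of-convex (DC) programs whose subtracted part is a finite maximum of smooth convex functions. Tao and Li proved that DCA-based algorithms converge linearly under a piecewise error bound and a piecewise isocost condition, removing a linear regularity assumption of Dong and Tao. We show that the removed assumption still governs the complexity. We construct programs on $\mathbb R^n$ with two $C^{1,1}$ pieces, a single critical point, and absolute Lipschitz, error bound and isocost constants. Every randomized algorithm with local access to the pieces needs $\Omega(2^n)$ queries, in the worst case, to come within distance one of that point. More precisely, fix the number $m\ge2$ of pieces, the initial gap and a sufficiently large error bound constant, and let $\eta$ bound the modulus of linear regularity on a level set. Then reaching distance $\delta$ from a d-stationary point takes $\Theta\big(\log(1/\delta)+\min\{\log\eta,2^{\Theta(n)}\}\big)$ queries. We also give planar programs without linear regularity on which the convergence of the algorithms of Tao and Li, measured uniformly over starting points, is arbitrarily slow.

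**Keywords** Difference-of-convex programming · d-stationarity · error bound · linear regularity · oracle complexity

**Mathematics Subject Classification (2020)** 90C26 · 90C60

## 1 Introduction

An error bound turns a small residual into a small distance from a stationary point. This paper asks how much of that property survives when the bound is imposed separately on each piece of the DC program

$$\min_{x\in\mathbb R^n}F(x)=H_{\rm s}(x)+H_{\rm n}(x)-\max_{1\le i\le m}g_i(x).\tag{1}$$

Put $f_i=H_{\rm s}-g_i$ and $F_i=H_{\rm n}+f_i$, so that $F=\min_iF_i$. The proximal step, residual, stationary set and dominance region of the piece $F_i$ are

$$\begin{aligned}\mathcal T^{(i)}(x)&=\mathrm{Prox}_{H_{\rm n}}(x-\nabla f_i(x)),& r_i(x)&=\|x-\mathcal T^{(i)}(x)\|,\\ \Omega^{(i)}&=\{x:r_i(x)=0\},&\mathcal D^{(i)}&=\{x:g_i(x)=\max\nolimits_jg_j(x)\}.\end{aligned}\tag{2}$$

Fix $x^0\in\operatorname{dom}F$ and let $X=\{x:F(x)\le F(x^0)+1\}$.

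**Assumption 1** *(a) $H_{\rm n}$ is proper, closed and convex. The functions $H_{\rm s}$ and $g_i$ are convex on $\mathbb R^n$, with $1$-Lipschitz gradients.*

*(b) $H_{\rm n}$ and the $g_i$ are $\sigma$-strongly convex for some $\sigma>0$.*

*(c) $F$ has bounded level sets, and $F(x^0)-\inf F\le\Delta$, where $\Delta\ge1$.*

**Assumption 2** *There is $\tau\ge1$ such that, for every $i$:*

*(a) (piecewise error bound) $\min\{1,\operatorname{dist}(x,\Omega^{(i)})\}\le\tau r_i(x)$ for all $x\in X$;*

*(b) (piecewise isocost) $F_i(p)=F_i(q)$ whenever $p,q\in\Omega^{(i)}$ and $\|p-q\|<1$.*

For globally defined smooth parts, these are the assumptions of Tao and Li [13] on the level set $X$, after rescaling $x$ and $F$ and enlarging $\tau$. For $m=1$ they go back to Luo and Tseng [10]. We call an instance *separated* if, for each $i$, distinct points of $\Omega^{(i)}$ are at distance at least one.

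Pang, Razaviyayn and Alvarado [12] showed how to compute d-stationary points of (1). Dong and Tao [3] obtained linear convergence from piecewise error bound and isocost conditions together with local linear regularity (LLR) of certain stationary sets and dominance regions. To quantify such regularity, we say that an instance has *modulus* $\eta\ge1$ if, for all $x\in X$, all $i$ and all nonempty $I\subseteq\{1,\dots,m\}$,

$$\min\{1,\operatorname{dist}(x,\Omega^{(i)}\cap\mathcal D^{(i)})\}\le\eta\max\{\operatorname{dist}(x,\Omega^{(i)}),\operatorname{dist}(x,\mathcal D^{(i)})\},\tag{3}$$

$$\min\Big\{1,\operatorname{dist}\Big(x,\bigcap_{i\in I}\Omega^{(i)}\Big)\Big\}\le\eta\max_{i\in I}\operatorname{dist}(x,\Omega^{(i)}).\tag{4}$$

Since $X$ is compact, a finite modulus exists when these families are locally linearly regular at their common points. The value $\eta=\infty$ means that nothing is assumed.

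Tao and Li [13] dispensed with LLR. Their algorithms sPDCA$_e$ and PEDCA$_e$ have the form

$$z^k=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}=\mathrm{Prox}_{H_{\rm n}}\big(z^k-\nabla H_{\rm s}(z^k)+\nabla g_{i_k}(x^k)\big),\tag{5}$$

with $x^{-1}=x^0$. The first takes an active index $i_k$, and the second compares the candidates of all nearly active indices. They converge R-linearly to a weak d-stationary and a d-stationary point, respectively, with asymptotic ratios that involve neither $n$ nor $\eta$. Later work includes whole-sequence convergence under a piecewise Łojasiewicz inequality [9] and randomized methods [5, 11]. The dimension-free ratio suggests the following question. *Do Assumptions 1 and 2 allow some algorithm to approach a d-stationary point at a cost that is independent of $\eta$ and polynomial in $n$?*

The answer is no. Let $\mathcal N$ be the least number of queries with which a randomized algorithm returns a point within distance $\delta$ of a d-stationary point, with probability at least $1/2$ on every instance with parameters $(n,m,\tau,\Delta,\eta)$. For $n,m\ge2$, $\tau\ge2^{15}$, $\eta\in[\tau,\infty]$ and $0<\delta\le1/2$, we prove

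$$c\left[\log\frac1\delta+\min\Big\{\log\frac\eta\tau,\Big(\frac{\tau}{2^{13}}\Big)^{\frac n2-1}\Big\}\right]\le\mathcal N+1\le P\left[\log\frac1\delta+\min\big\{\log\eta,(33\tau)^n\big\}\right].\tag{6}$$

Here $P=Cm^5\tau^7\Delta^2$, and $c,C>0$ are absolute constants. The lower bound uses separated instances and holds even if any critical point is accepted as the target. For separated instances, $(33\tau)^n$ improves to $(33\sqrt\tau)^n$, so the exponent $n/2$ is sharp to leading order in that class. When $m=1$ one can take $\eta=1$, and the upper bound is dimension-free. The exponential cost therefore appears as soon as there is a second piece.

The closest lower bounds are those of Kornowski and Shamir [8] for approaching approximately stationary points of Lipschitz functions, and their Clarke regular versions [14, 7]. From these works we borrow the plan of attaching a hidden cone to the minimizer of a hard univariate function, together with Huber smoothing and random nested intervals. Their functions have large subgradients wherever the algorithm looks. This is impossible under Assumption 1, where small residuals are easy to find. Assumption 2(a) even places an exact stationary point of the active piece next to each point of small residual. Our obstruction is instead that two pieces *mask each other*: each has a stationary point at which the other is lower. Recent lower bounds for DCA residuals [6] and for deterministic Goldstein stationarity [2] concern other targets and assume no error bound.

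Section 2 fixes the oracle model. Sections 3 and 4 prove the two sides of (6). Section 5 returns to the algorithms (5), and Section 6 concludes.

## 2 Preliminary

We write $\mathcal B(x,R)$ for the closed ball and set $\operatorname{dist}(x,\emptyset)=\infty$. An index $i$ is *active* at $x$ if $x\in\mathcal D^{(i)}$.

**Definition 2.1** A point $x$ is *d-stationary* if $x\in\Omega^{(i)}$ for every active $i$, and *weak d-stationary* if this holds for some active $i$. It is *critical* if $\partial H_{\rm n}(x)+\nabla H_{\rm s}(x)$ meets the convex hull of the active gradients $\nabla g_i(x)$.

Local minimizers are d-stationary, and each notion in the definition implies the next.

**Definition 2.2** An *algorithm* knows $H_{\rm n}$, $x^0$ and the parameters of the class. It may use randomness and unlimited computation. A *query* at $x$ returns the values and gradients of $H_{\rm s},g_1,\dots,g_m$ at $x$.

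Our lower bounds remain valid if a query returns the germs of these functions at $x$. In the hard instances $H_{\rm s}+H_{\rm n}$ is a known quadratic, so exact DCA subproblems cost nothing.

Three standard inequalities will be used:

$$F_j(\mathcal T^{(j)}(x))\le F_j(y)+\|y-x\|^2-\tfrac12\|y-\mathcal T^{(j)}(x)\|^2\quad\text{for all }x,y,\tag{7}$$

$$F_j(y)\ge F_j(p)-\tfrac12\|y-p\|^2\quad\text{for all }y\text{ and }p\in\Omega^{(j)},\tag{8}$$

$$r_j(x)\le\|\xi\|\quad\text{for all }\xi\in\partial H_{\rm n}(x)+\nabla f_j(x).\tag{9}$$

Indeed, $f_j(y)$ differs from its linearization at $x$ by at most $\frac12\|y-x\|^2$. Strong convexity of the proximal subproblem then gives (7), and convexity of $H_{\rm n}$ gives (8). Inequality (9) follows from $x=\mathrm{Prox}_{H_{\rm n}}(x-\nabla f_j(x)+\xi)$ and nonexpansiveness.

## 3 Lower Bound for Approaching a Critical Point

### 3.1 A minimizer that is slow to locate

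Let $e$ be the even continuous function that equals $-1/16$ on $[0,1/8]$, equals $1/16$ at $3/8$, vanishes on $[5/8,\infty)$, and is affine on the two remaining intervals. Put $E(s)=\int_0^se$. Then $E(s)=-s/16$ for $|s|\le1/8$, $E(s)=0$ for $|s|\ge5/8$, and $|E''|\le1/2$ almost everywhere.

Given an integer $K\ge1$ and $\omega\in\{-1,1\}^K$, define

$$\ell_k=32^{-k},\quad a_0=0,\quad a_{k+1}=a_k+\omega_{k+1}\ell_k/16,\quad I_k=[a_k-\ell_k,a_k+\ell_k],$$

$$\varphi(s)=\frac{s^2}2+\sum_{k=0}^{K-1}\ell_k^2\left[\omega_{k+1}E\Big(\frac{s-a_k}{\ell_k}\Big)+\frac1{512}\right].$$

**Lemma 3.1** *(i) The function $\varphi$ is $C^{1,1}$, with $\frac12\le\varphi''\le\frac32$ almost everywhere and $\varphi(a_K)=\varphi'(a_K)=0$.*

*(ii) Let $\omega$ be uniformly distributed. A procedure that chooses $N$ points adaptively, seeing the germ of $\varphi$ at each, hits $I_K$ with probability at most $2N/K$.*

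*Proof* (i) The two possible intervals $I_{k+1}$ are disjoint and lie within $\ell_k/8$ of $a_k$. Thus the second derivative of the $k$th summand vanishes outside $I_k\setminus I_{k+1}$, which gives the bounds on $\varphi''$. On $I_{k+1}$, adding that summand to $\frac12(s-a_k)^2$ produces $\frac12(s-a_{k+1})^2$. By induction, $\varphi(s)=\frac12(s-a_K)^2$ on $I_K$.

(ii) Reveal the signs only as needed. When a point $s$ is chosen and $k$ signs are known, reveal the next sign as long as $k<K$ and $s\in I_k$. The unrevealed summands are constant near $s$, so the answer depends only on revealed signs. Each new sign excludes $s$ from the next interval with conditional probability at least $1/2$. Hence the expected number of revealed signs is at most $2N$. Hitting $I_K$ reveals all $K$ of them, and Markov's inequality applies. □

### 3.2 The first piece

Let $n\ge2$, $\tau\ge2^{15}$ and $\lambda=\sqrt{\tau/2^{11}}\ge4$. Write $x=(s,y)\in\mathbb R\times\mathbb R^{n-1}$ and set

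$$U_0(x)=\varphi(s)+\tfrac12\|y\|^2,\qquad o=(a_K,0).$$

For a unit vector $v\in\{0\}\times\mathbb R^{n-1}$, use the coordinates $x=o+tv+u$ with $u\perp v$. Put

$$\nu=\sqrt{t^2+\lambda^2\|u\|^2},\qquad w=2t-\nu,\qquad q(w)=\min\{2w_+,\lambda\},$$

$$U_1(x)=U_0(x)-\int_0^wq,\qquad x^*=o+\lambda v.$$

The subtracted term vanishes outside the cone $\mathcal C=\{x:\lambda\|u\|\le\sqrt3\,t\}$.

**Lemma 3.2** *The function $U_1$ is coercive and has a $21\lambda^2$-Lipschitz gradient. Its stationary points are $o$ and $x^*$, and*

$$\operatorname{dist}(x,\{o,x^*\})\le7\|\nabla U_1(x)\|\quad\text{for all }x.$$

*Proof* The subtracted term grows at most linearly, so $U_1$ is coercive. In the variable $\zeta=(t,\lambda u)\ne0$ we have $\|\nabla w\|\le3$, $\|\nabla^2w\|\le1/\|\zeta\|$ and $q(w)\le2\|\zeta\|$. Therefore $q(w)\nabla w$ extends continuously by zero at $\zeta=0$ and is Lipschitz with constant $2\cdot9+2=20$. It follows that $\nabla U_1$ has Lipschitz constant at most $20\lambda^2+\frac32\le21\lambda^2$.

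For $x\ne o$, differentiation and Lemma 3.1(i) give

$$\partial_tU_1=t-q(w)\Big(2-\frac t\nu\Big),\qquad\langle\nabla U_1,u\rangle\ge\Big(\frac12+\frac{\lambda^2q(w)}\nu\Big)\|u\|^2.\tag{10}$$

On the axis $u=0$, the gradient is $A(t)v$, where

$$A(t)=t-q(t)=\begin{cases}-|t|,&t\le\lambda/2,\\ t-\lambda,&t\ge\lambda/2.\end{cases}\tag{11}$$

So $o$ and $x^*$ are stationary, and $|A(t)|=\operatorname{dist}(t,\{0,\lambda\})\le|t|$. Let $\Gamma=\|\nabla U_1(x)\|$. By (10), $\|u\|\le2\Gamma$, and it remains to show $|A(t)|\le5\Gamma$.

Case (I): $q(w)\le\nu/8$. If $q(w)=0$, then $\partial_tU_1=t$. Otherwise $\nu<2t$, so $q(w)\le t/4$ and $\partial_tU_1\ge t/2$. In either event $|t|\le2\Gamma$.

Case (II): $q(w)>\nu/8$. Now $t>0$, and (10) gives $\lambda\|u\|\le8\Gamma/\lambda\le2\Gamma$. Hence $0\le t-w=\nu-t\le2\Gamma$. In the identity

$$\partial_tU_1-A(t)=\big[q(t)-q(w)\big]-\big[q(w)(\nu-t)/\nu\big],$$

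both brackets lie in $[0,4\Gamma]$. Thus $|A(t)|\le5\Gamma$. □

We record two consequences. First, (11) gives $U_1(o+tv)=-t|t|/2$ for $t\le\lambda/2$, and $U_1(x^*)=-\lambda^2/4$. Second, $q(w)>0$ implies $q(w)\le2t$ and $1\le2-t/\nu\le3/2$. Hence

$$|\partial_tU_1|\le2|t|\quad\text{everywhere.}\tag{12}$$

### 3.3 Masking the stationary point

The point $o$ is easy to approach. The second piece must hide it without exposing a stationary point of its own. Let $R=32^{-K}$ and $\rho=R/32$, and define

$$\chi(x)=\Big(1-\frac{\|x-o\|^2}{R^2}\Big)_+^2,\qquad\Phi(x)=x-\rho\chi(x)v,\qquad U_2=\tfrac12\,U_1\circ\Phi-\tfrac38\rho^2.$$

We have $\|\nabla\chi\|\le2/R$, and $\nabla\chi$ is $8/R^2$-Lipschitz. Thus $\|D\Phi-I\|\le1/16$, and $\Phi$ is a diffeomorphism. It preserves $u$, is the identity outside $\mathcal B(o,R)$, and maps that ball onto itself. The point $o'=\Phi^{-1}(o)$ equals $o+t'v$, where $t'=\rho(1-t'^2/R^2)^2$. In particular, $0.99\rho<t'\le\rho$.

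**Lemma 3.3** *(i) The gradient of $U_2$ is $21\lambda^2$-Lipschitz. The stationary points of $U_2$ are $o'$ and $x^*$, and $\operatorname{dist}(x,\{o',x^*\})\le16\|\nabla U_2(x)\|$ for all $x$.*

*(ii) Each of $U_1(o)-U_2(o)$, $U_2(o')-U_1(o')$ and $U_2(x^*)-U_1(x^*)$ is at least $\rho^2/16$.*

*(iii) The only point $x$ with $0\in\operatorname{conv}\{\nabla U_i(x):U_i(x)=\min\{U_1(x),U_2(x)\},\ i=1,2\}$ is $x^*$.*

*Proof* (i) By the chain rule,

$$2\nabla U_2(x)=\nabla U_1(\Phi(x))-\rho\,\partial_tU_1(\Phi(x))\nabla\chi(x).\tag{13}$$

With (12), this gives $2\|\nabla^2U_2\|\le(17/16)^2\,21\lambda^2+16\rho/R\le42\lambda^2$ almost everywhere. Moreover, $\|\nabla U_2(x)\|\ge\frac{15}{32}\|\nabla U_1(\Phi(x))\|$, and $\Phi^{-1}$ is $\frac{16}{15}$-Lipschitz. Lemma 3.2 now applies, since $7\cdot\frac{16}{15}\cdot\frac{32}{15}<16$.

(ii) The three differences equal $\rho^2/8$, $\ t'^2/2-3\rho^2/8$ and $\lambda^2/8-3\rho^2/8$.

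(iii) We have $|\langle\nabla\chi,u\rangle|\le4\|u\|^2/R^2$. By (10), (12) and (13),

$$2\langle\nabla U_2,u\rangle\ge\big(\tfrac12-8\rho/R\big)\|u\|^2=\tfrac14\|u\|^2.$$

So both gradients have positive inner product with $u$ when $u\ne0$. On the axis $u=0$, both $t$-derivatives are positive for $t>\lambda$. For $t<\lambda$ they are negative, except that the derivative of $U_1$ vanishes at $o$ and that of $U_2$ vanishes at $o'$. By (ii), the piece concerned is inactive at each exceptional point. Only $x^*$ remains. □

With $\theta=1/(84\lambda^2)$, the hard instance is

$$x^0=0,\qquad H_{\rm s}=0,\qquad H_{\rm n}=\tfrac14\|\cdot\|^2,\qquad g_i=\tfrac14\|\cdot\|^2-\theta U_i\quad(i=1,2).\tag{14}$$

**Lemma 3.4** *The instance (14) satisfies Assumptions 1 and 2 with $\sigma=1/4$, $\Delta=1$ and the given $\tau$. It is separated and has modulus $42\tau\cdot32^K$. Its only critical point is $x^*$, and $F(x^*)=\min F=-1/336$.*

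*Proof* Here $F_i=\theta U_i$ is coercive and has a $\frac14$-Lipschitz gradient. Hence $g_i$ is $\frac14$-strongly convex with a $\frac34$-Lipschitz gradient. By Lemma 3.3(iii), $x^*$ is the only critical point, so it is the minimizer. Its value is $-\theta\lambda^2/4=-1/336$, and $F(0)\le\theta\varphi(0)\le\theta$. This verifies Assumption 1.

Since $\mathcal T^{(i)}(x)=x-\frac23\nabla F_i(x)$, Lemmas 3.2 and 3.3 give, on all of $\mathbb R^n$,

$$\operatorname{dist}(x,\Omega^{(i)})\le(24/\theta)\,r_i(x)=2016\lambda^2r_i(x)\le\tau r_i(x).$$

The sets $\Omega^{(1)}=\{o,x^*\}$ and $\Omega^{(2)}=\{o',x^*\}$ are separated, which gives Assumption 2(b).

Put $\eta=32/(\theta\rho)=42\tau\cdot32^K$. It suffices to check (3) and (4) when all distances on their right sides are below $1/\eta$. For (4) with $I=\{1,2\}$, both nearest points must then be $x^*$, because $\|o-o'\|>2/\eta$.

For (3), let $(i,p)$ be one of $(1,o)$, $(2,o')$ and $(2,x^*)$. Every point of $\mathcal B(p,\rho)$ is within $2\rho$ of both stationary sets. Thus $\|\nabla(U_1-U_2)\|\le84\lambda^2\rho=\rho/\theta$ on this ball, and Lemma 3.3(ii) gives $\operatorname{dist}(p,\mathcal D^{(i)})\ge\theta\rho/16=2/\eta$. So both distances in (3) can be below $1/\eta$ only if $i=1$ and the nearest stationary point is $x^*$. That point belongs to $\mathcal D^{(1)}$, and (3) follows. □

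### 3.4 The query bound

**Theorem 3.1** *Let $n\ge2$, $\tau\ge2^{15}$, $K\ge1$ and $M=(\tau/2^{13})^{n/2-1}$. For every randomized algorithm making at most $N$ queries, there is an instance (14) with the following property. With probability at least*

$$1-(N+1)\Big(\frac2K+\frac1{2M}\Big),$$

*every query point and the output satisfy $\|x-x^*\|>1$ and $F(x)>\min F+1/336$.*

*Proof* Let $Z=\mathcal B(o,R)\cup\mathcal C$. On the open complement of $Z$,

$$U_1=U_0,\qquad U_2=\tfrac12U_0-\tfrac38\rho^2.\tag{15}$$

There $U_0>R^2/4$, so $F>0$. Also $\mathcal B(x^*,1)\subseteq\mathcal C$, because $\lambda\le\sqrt3(\lambda-1)$. It is therefore enough that all $N+1$ points avoid $Z$.

Draw $\omega$ and $v$ independently and uniformly. Consider a *reference run* with the same random bits, in which the oracle uses the formulas (15) everywhere. If this run avoids $Z$, it coincides with the true run. Its points are independent of $v$. By Lemma 3.1(ii), it meets $\mathcal B(o,R)$ with probability at most $2(N+1)/K$.

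A point $(s,y)\ne o$ lies in $\mathcal C$ only if $y\ne0$ and $v$ makes an acute angle with $(0,y)$ whose sine is at most $2/\lambda$. A cap of angular radius $\beta<\pi/2$ in $\mathbb S^{n-2}$ has normalized measure at most $\frac12\sin^{n-2}\beta$. Hence each reference point lies in $\mathcal C\setminus\{o\}$ with probability at most $\frac12(2/\lambda)^{n-2}=1/(2M)$. A union bound proves the estimate on average over $(\omega,v)$, and so for some pair $(\omega,v)$. □

For $\tau=2^{15}$ and $K=2^{n-2}$, success with probability $1/2$ thus requires $N+1\ge2^n/20$.

**Corollary 3.1** *In the parameter range of (6), the lower bound in (6) holds. It remains valid for separated instances and with critical points as the target.*

*Proof* Repeating a piece allows any $m\ge2$. Theorem 3.1 gives $\mathcal N+1\ge\frac15\min\{K,M\}$ for every $K\ge1$ with $42\tau\cdot32^K\le\eta$.

Next replace every $\theta U_i$ in (14) by $U_0/6$. This instance has error bound constant $18$, modulus $1$ and the single critical point $o$. If $32^{-K}\ge\delta$, the first coordinate of a successful output lies in $I_K$. Lemma 3.1(ii) then gives $\mathcal N+1\ge K/4$. Combine the two bounds with $\mathcal N+1\ge1$. □

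## 4 Upper Bounds for Approaching a D-stationary Point

Throughout this section, Assumptions 1 and 2 hold, $n,m\ge1$, and $0<\delta\le1/2$. We use the selection rule of [12, 13], applied to all pieces with a fixed weight. Let $x^+$ minimize $F(y)+\frac14\|y-x\|^2$ over $y\in\{\mathcal T^{(1)}(x),\dots,\mathcal T^{(m)}(x)\}$, and put $D(x)=F(x)-F(x^+)$. Computing $x^+$ takes at most $m+1$ queries.

**Algorithm 1** Given $\gamma\in(0,1/2]$ and $x$ with $F(x)\le F(x^0)$, replace $x$ by $x^+$ as long as $D(x)>\gamma^2$. Return $x$.

**Lemma 4.1** *Let $F(x)\le F(x^0)$ and let $i$ be active at $x$. For all $j$ and $y$,*

$$4D(x)\ge\|x^+-x\|^2+r_i(x)^2,\tag{16}$$

$$F(x)+\tfrac18r_j(x)^2\le F_j(y)+3\|y-x\|^2+D(x).\tag{17}$$

*If moreover $D(x)\le\gamma^2$ and $\gamma\le R<1/(7\tau)$, then*

$$\|y-x\|\le R,\quad F_j(y)\le F(x)+R^2\quad\Longrightarrow\quad\operatorname{dist}(x,\Omega^{(j)})\le7\tau R.\tag{18}$$

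*Proof* The selection rule and (7) give

$$F(x^+)+\tfrac14\|x^+-x\|^2\le F_j(y)+\|y-x\|^2-\tfrac12\|y-\mathcal T^{(j)}(x)\|^2+\tfrac14r_j(x)^2.$$

Taking $j=i$ and $y=x$ proves (16). Inserting $\|y-\mathcal T^{(j)}(x)\|^2\ge\frac34r_j(x)^2-3\|y-x\|^2$ proves (17). Under the hypotheses of (18), inequality (17) yields $r_j(x)^2\le40R^2$, and Assumption 2(a) applies. □

The next lemma adapts the Łojasiewicz length argument (see [1]) to a path that crosses several stationary values.

**Lemma 4.2** *Algorithm 1 stops after $O(m^3\tau^4\Delta\log(1/\gamma))$ steps.*

*Proof* Divide the run into epochs. An epoch that starts at $\bar x$ ends at the first iterate outside $\mathcal B(\bar x,1/4)$, where the next epoch starts. By Assumption 2(b), the set

$$V=\{F_i(p):1\le i\le m,\ p\in\Omega^{(i)},\ \|p-\bar x\|<1/2\}$$

has at most $m$ elements. Put $h(t)=\min\{1,\operatorname{dist}(t,V)\}$.

Consider a step from $x$ in this epoch, with $D=D(x)>\gamma^2$. We claim that $h(F(x))\le64\tau^2D$. This is clear if $64\tau^2D\ge1$. Otherwise let $i$ be active at $x$. By (16) and Assumption 2(a), there is $p\in\Omega^{(i)}$ with $\|x-p\|\le2\tau\sqrt D<1/4$. Then $F_i(p)\in V$, and (8) and (17) give $|F(x)-F_i(p)|\le13\tau^2D$. This proves the claim.

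Since $h$ is $1$-Lipschitz, $h\le65\tau^2D$ on $[F(x^+),F(x)]$. Using (16) and $D>\gamma^2$, we obtain

$$\|x^+-x\|\le17\tau\int_{F(x^+)}^{F(x)}\frac{dt}{\sqrt{h(t)}},\qquad1\le66\tau^2\int_{F(x^+)}^{F(x)}\frac{dt}{h(t)+\gamma^2}.$$

Over any interval of length $\ell$, these two integrals are at most $\ell+3m\sqrt\ell$ and $\ell+2m\log(1+\gamma^{-2})$, respectively.

A completed epoch travels more than $1/4$. By the first estimate, it lowers $F$ by at least $(272m\tau)^{-2}$, so there are $O(m^2\tau^2\Delta)$ epochs. By the second, an epoch that lowers $F$ by $\ell$ has at most $66\tau^2[\ell+2m\log(1+\gamma^{-2})]$ steps. Summing over the epochs completes the proof. □

**Theorem 4.1** *Let $1\le\eta<\infty$ and $\gamma=\delta(7\tau\eta)^{-m}$. Algorithm 1 uses at most $P\log(\eta/\delta)$ queries. Its output is within $\delta$ of a weak d-stationary point if (3) holds, and within $\delta$ of a d-stationary point if (4) holds.*

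*Proof* The count follows from Lemma 4.2. Let $x$ be the output and let $i$ be active at $x$. Then $x\in\mathcal D^{(i)}$, and (18) with $y=x$ gives $\operatorname{dist}(x,\Omega^{(i)})\le7\tau\gamma$. This proves the assertion under (3).

Assume (4), and put $R_k=(7\tau\eta)^k\gamma$. We construct index sets $J_k$ of size $k$ and points $y_k\in\bigcap_{j\in J_k}\Omega^{(j)}$ such that

$$\|y_k-x\|\le R_k,\qquad F(y_k)\le F(x)+R_k^2.$$

Start with $J_0=\emptyset$ and $y_0=x$. If every index active at $y_k$ belongs to $J_k$, then $y_k$ is d-stationary and we stop.

Otherwise $k<m$. Add an active index $j\notin J_k$ to obtain $J_{k+1}$. By (18), $\operatorname{dist}(x,\Omega^{(j)})\le7\tau R_k$, so (4) supplies $y_{k+1}$ within $R_{k+1}$ of $x$. The index in $J_1$ is active at $x$, and (8) for that index gives $F(y_{k+1})\le F(x)+R_{k+1}^2$. The construction stops at some $k\le m$, and $R_m=\delta$. □

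Without regularity we must detect masked stationary points. The next lemma shows that any descent below a nearby stationary value, however slight, forces a descent of definite size. Its penalization argument is of the kind used to relate subregularity and growth [4]. Set $\kappa=1/(256\tau^2)$ in general, and $\kappa=1/(256\tau)$ for separated instances.

**Lemma 4.3** *Let $p\in\Omega^{(j)}$, $\|y-p\|\le1/8$, $F_j(y)<F_j(p)$ and $F_j(y)\le F(x^0)+1$. Then some $z\in\mathcal B(y,1/4)$ satisfies $F_j(z)\le F_j(y)-\kappa$.*

*Proof* Let $z$ minimize $F_j+\psi$ over $\mathcal B(y,1/4)$, where

$$\psi(z)=\frac{\|z-y\|^2}{2\tau^2}\ \text{ in general},\qquad\psi(z)=\frac{(\|z-y\|-1/8)_+^2}{4\tau}\ \text{ in the separated case}.$$

Then $F_j(z)+\psi(z)\le F_j(y)$, so $z\in X$. Since $\psi\ge\kappa$ on the boundary, it suffices to rule out an interior minimizer. For such a minimizer, (9) gives $r_j(z)\le\|\nabla\psi(z)\|$.

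In the general case, there is then $p'\in\Omega^{(j)}$ with $\|z-p'\|\le\|z-y\|/\tau$. As $\|p'-p\|\le5/8$, Assumption 2(b) and (8) give $F_j(z)+\psi(z)\ge F_j(p)>F_j(y)$, a contradiction.

In the separated case, $\|\nabla\psi(z)\|\le\|z-p\|/(2\tau)$. So there is $p'\in\Omega^{(j)}$ with $\|z-p'\|\le\|z-p\|/2$. As $\|p'-p\|\le9/16$, we have $p'=p$, and hence $z=p$. This contradicts $F_j(z)\le F_j(y)<F_j(p)$. □

**Algorithm 2** Put $\gamma=(14\tau)^{-m-1}\min\{\delta,\sqrt\kappa/2\}$ and $x=x^0$.

1. Replace $x$ by the output of Algorithm 1.
2. Take a smallest $\frac12\sqrt\kappa$-net $W$ of $\mathcal B(x,1/2)$. Evaluate $F(\mathcal T^{(j)}(w))$ for all $w\in W$ and all $j$.
3. If one of these values is below $F(x)-\kappa/4$, move to the corresponding point and go to Step 1. Otherwise return $x$.

**Theorem 4.2** *With no regularity assumption, Algorithm 2 returns a point within $\delta$ of a local minimizer of $F$. It uses at most $P[\log(1/\delta)+(33\tau)^n]$ queries. For separated instances, $(33\tau)^n$ may be replaced by $(33\sqrt\tau)^n$.*

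*Proof* There are at most $1+4\Delta/\kappa$ rounds, and $|W|\le(1+2/\sqrt\kappa)^n$ by a volume comparison. Lemma 4.2 now gives the count. At termination, (7) implies

$$F(z)\ge F(x)-\kappa/2\quad\text{for all }z\in\mathcal B(x,1/2).\tag{19}$$

Put $R_k=(14\tau)^k\gamma$, so that $R_{m+1}\le\min\{\delta,1/32\}$ and $R_1^2\le\kappa/4$. Choose $i_1$ active at $x$. By (18) and (8), there is $p_1\in\Omega^{(i_1)}\cap\mathcal B(x,R_1)$ with $c_1:=F_{i_1}(p_1)\le F(x)+R_1^2$.

Suppose that $k\le m$, that $p_k\in\Omega^{(i_k)}\cap\mathcal B(x,R_k)$, and that $c_k:=F_{i_k}(p_k)\le c_1$. If $p_k$ is a local minimizer of $F$, we are done. Otherwise there are $y\in\mathcal B(x,2R_k)$ and $j$ with $F_j(y)<F(p_k)\le c_k$. By (18), there is $p_{k+1}\in\Omega^{(j)}\cap\mathcal B(x,R_{k+1})$. Set $i_{k+1}=j$.

If $F_j(y)<F_j(p_{k+1})$, Lemma 4.3 would give $z\in\mathcal B(x,1/2)$ with $F(z)\le F(x)-3\kappa/4$, contrary to (19). Hence $c_{k+1}\le F_j(y)<c_k$.

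If none of $p_1,\dots,p_m$ were a local minimizer, we would obtain $c_1>\dots>c_{m+1}$. Two of the indices $i_k$ coincide, and all the $p_k$ lie in $\mathcal B(x,1/32)$. This contradicts Assumption 2(b). □

Theorems 4.1 and 4.2 prove the upper bound in (6).

*Remark 4.1* If every $F_j$ is convex, then $F_j(p_{k+1})\le F_j(y)$ holds automatically. The net is then unnecessary, and $P\log(1/\delta)$ queries suffice for every $\eta$. Least squares with the truncated $\ell_1$ regularizer [13, Section 6] has convex pieces, although their number can be large.

## 5 Discussions on DCA-based Algorithms

In a fixed dimension, Theorem 4.2 bounds the cost independently of $\eta$. The iteration (5) admits no such bound, even in the plane.

**Proposition 5.1** *Consider (5) with $m=2$. Suppose that $\beta_k$ and $i_k$ are chosen by deterministic rules that query only $x^0$ and the two candidates of each iteration. For every $N\ge1$, there is an instance (14) with $n=2$, $\tau=2^{15}$ and $\log\eta=O(N)$ on which $\|x^k-x^*\|>1$ for all $k\le N$.*

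*Proof* Take $K=4N+3$. The reference run in the proof of Theorem 3.1 stays on the line $y=0$, which meets $Z$ exactly in $I_K\times\{0\}$. Its first $N$ iterations involve at most $2N+1$ points. By Lemma 3.1(ii), they all avoid $Z$ for some $\omega$. □

The instances (14) satisfy LLR, but with a large modulus. When LLR fails, a single instance can defeat any prescribed rate that is uniform in the starting point. By Theorem 4.1, this cannot happen to Algorithm 1 on a level set where (3) holds.

**Proposition 5.2** *Let $N_1,N_2,\dots$ be any positive integers. There is a program with $n=m=2$, satisfying Assumptions 1 and 2 with $\tau=18$, that has the following property. For every $j\ge1$, every sequence (5) with $x^0=(1/j,0)$, $\beta_k\in[0,1]$ and arbitrary indices $i_k$ stays at distance at least $1/(2j)$ from all weak d-stationary points for $k\le N_j$.*

*Proof* Choose a smooth $b:\mathbb R\to[0,1/4]$ with $|b'|,|b''|\le1$ that vanishes on $(-\infty,0]$, is positive on $(0,1]$, and satisfies $b(1/j)\le3^{-N_j}/(2j)$ for all $j$. A sum of sufficiently small bumps on the intervals $(1/(2j),2/j)$ will do. Let $\Lambda$ be the even function with $\Lambda(0)=0$ whose derivative is $-y$ on $[0,1]$, $y-2$ on $[1,3]$ and $1$ on $[3,\infty)$. Thus $|\Lambda'(y)|=\min\{1,\operatorname{dist}(y,\{0,\pm2\})\}$.

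Let $\iota_Q$ be the indicator function of $Q=[0,1]\times\mathbb R$, and put

$$\phi_i(s,y)=\tfrac1{12}\Lambda\big(y+(-1)^ib(s)\big),\quad H_{\rm s}=0,\quad H_{\rm n}=\tfrac14\|\cdot\|^2+\iota_Q,\quad g_i=\tfrac14\|\cdot\|^2-\phi_i.$$

Each $\nabla\phi_i$ is $\frac14$-Lipschitz, and Assumption 1 holds. The set $\Omega^{(i)}$ consists of the three curves $y+(-1)^ib(s)\in\{0,\pm2\}$ in $Q$. They are more than one apart, and $F_i$ is constant on each. Projection onto $Q$ leaves $y$ unchanged, so $r_i\ge\frac1{18}|\Lambda'(y+(-1)^ib(s))|$. This verifies Assumption 2.

On the middle curve of either piece, the other piece is strictly lower when $s>0$. So every weak d-stationary point other than the origin has $|y|\ge7/4$, and $x^0$ is at distance $1/j$ from the set of such points.

Iteration (5) reads

$$x^{k+1}=\mathrm{Proj}_Q\Big(x^k+\tfrac23\beta_k(x^k-x^{k-1})-\tfrac23\nabla\phi_{i_k}(x^k)\Big).$$

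Put $d_k=\max_{l\le k}\|x^l-x^0\|$. Each $\nabla\phi_i$ vanishes at a point within $b(1/j)$ of $x^0$, so $\|\nabla\phi_i(x^k)\|\le\frac14(d_k+b(1/j))$. Therefore $d_{k+1}\le3d_k+b(1/j)$. It follows that $d_k\le3^kb(1/j)\le1/(2j)$ for $k\le N_j$. □

## 6 Conclusions

Piecewise error bound and isocost conditions give an eventual linear rate, but no algorithm can turn them into a query bound that is polynomial in the dimension and free of the regularity modulus. With the other parameters fixed in the range of (6), the additional cost is of order $\log\eta$ until it saturates at a level exponential in $n$. The hard instances at that level have a doubly exponential modulus, and Theorem 4.1 shows that this is unavoidable.

Two points remain unsettled. For instances that are not separated, our bounds leave the leading exponent of $\tau$ between $n/2$ and $n$. Also, the hard pieces are $C^{1,1}$ but not $C^2$, and we claim no exponential bound for pieces with uniformly Lipschitz Hessians.
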